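# Information maximization finds the equilibrium of generic zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-armed bandit, greedily gathering information about the largest mean reward is known to be a good way of collecting reward. We show that this is an instance of a general property of two-player zero-sum games. Take a finite game with known rules and unknown mean payoffs, observed through sub-Gaussian noise. One agent moves for both sides and seeks only to reduce the entropy of the value of the game under a Gaussian posterior. For an open set of mean payoffs of full Lebesgue measure, we prove that its outcome frequencies converge to those of the Nash equilibrium, pure or mixed. In $T$ plays, only $O(\ln T)$ plays on average can leave the support of the equilibrium, and the entropy approaches a lower bound valid for all strategies. Conversely, any strategy that approaches this bound must reproduce the equilibrium frequencies. The results cover planning trees, minimax trees, matrix games and games of imperfect information.

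---

***Introduction.*** When can an agent pursue information instead of reward and still act well? Reddy, Celani and Vergassola [1] studied this question for the multi-armed bandit. Their Infomax strategy greedily reduces the entropy of the largest mean, and they argued that it meets the Lai and Robbins bound [2]. Barbier-Chebbah, Vestergaard and Masson [3] split this entropy into a body and a tail and obtained a closed-form approximation, a version of which was later proved optimal for Gaussian bandits [4]. The same target is used in Bayesian optimization [5].

Reference [3] proposes extending the principle to Monte-Carlo planning, and there are reasons to doubt that it extends. Information about the maximum leads to over-exploration in linear bandits, and the functional has had to be redesigned for each new setting [6]. In search problems, information gain can rank computations arbitrarily badly [7]. Games add two difficulties. Their value is neither convex nor concave in the payoffs, and optimal play may require mixing actions in precise proportions, whereas Infomax is deterministic.

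Existing tree searches rely on confidence bounds [8, 9] or on Bayesian estimates of node values [10]. The closest in spirit is that of Delattre and Fournier [11], who greedily reduce the uncertainty about the winner of a deterministic game. For noisy matrix games, Ito et al. [12] bound the regret of two separate, payoff-seeking learners in self-play by $O(c_1\ln T+\sqrt{c_2T})$. We know of no earlier theorem showing that the pursuit of information alone produces equilibrium play.

We prove such a theorem here, together with a converse. We first describe the setting and the strategy, then state the results. All proofs are in the Supplemental Material.

A game has $K$ outcomes, which we call *leaves*. Strategies $x\in\mathcal X$ and $y\in\mathcal Y$ produce a known probability vector $d(x,y)$ on the leaves. For mean payoffs $\theta\in\mathbb R^K$, the value is
$$V(\theta)=\max_x\min_y\,\langle d(x,y),\theta\rangle. \tag{1}$$
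We assume that $\mathcal X$ and $\mathcal Y$ are compact and semialgebraic, that $d$ is continuous and semialgebraic, and that a saddle point exists for every $\theta$. Every finite zero-sum game with mixed strategies qualifies, including games with chance moves and imperfect information. So do discounted stochastic games with known transitions [13], where $d$ is the normalized occupation measure of a pair of stationary strategies. The bandit is the case $V(\theta)=\max_i\theta_i$.

The agent has a finite set $\mathcal A$ of *plays*, each a probability vector on the leaves. A play $a$ *charges* leaf $i$ if $a_i>0$. We require that every leaf be charged by some play and that the convex hull of $\mathcal A$ contain every $d(x,y)$. Let $\alpha$ be the smallest positive entry of any play. There are two standard cases.

- In *self-play*, the agent chooses a pure strategy for each side and does not control chance.
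- With a *simulator*, the agent chooses a leaf directly, so $\mathcal A$ consists of the unit vectors.

At step $t=0,1,2,\dots$ the agent selects $A_t\in\mathcal A$. It then sees a leaf drawn from $A_t$ and a reward from that leaf. The rewards of leaf $i$ are i.i.d. copies of a variable $X_i$ with unknown mean $\mu_i$, independent of the other leaves and of chance. We assume only that $\mathbb E e^{\lambda(X_i-\mu_i)}\le e^{\lambda^2/2}$ for all $\lambda$, which includes Bernoulli and unit-variance Gaussian rewards. We write $N_i(t)$ for the number of visits to leaf $i$ in the first $t$ plays.

***Information maximization for zero-sum games.*** Whatever the true noise, the agent uses independent standard normal priors and a unit-variance Gaussian likelihood. Its posterior after $t$ plays is
$$\Pi=\bigotimes_{i=1}^K\mathcal N(m_i,1/n_i),\qquad n_i=N_i(t)+1,$$
where $m_i$ is the total reward from leaf $i$ divided by $n_i$. Put $n=\sum_i n_i=t+K$.

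Let $S(t)$ be the differential entropy of $V(\theta)$ for $\theta\sim\Pi$. The decrease of $S$ that the agent expects from visiting leaf $i$ is the mutual information
$$g_i=I\big(V(\theta);\,\theta_i+\xi\big),$$
where $\xi$ is an independent standard normal variable. For a play $a$ it is $\langle a,g\rangle$. We call *Infomax* any strategy such that
$$\langle A_t,g\rangle\ \ge\ \Big(1-\frac1{2\sqrt n}\Big)\max_{a\in\mathcal A}\langle a,g\rangle\qquad\text{for all }t. \tag{2}$$
This includes exact maximization with any tie-breaking, and leaves some room for approximate evaluation. There is no reward term, forced exploration or tuning parameter.

We call $\mu$ *regular with radius* $\epsilon\in(0,1]$ if the game is nondegenerate within distance $4\epsilon$ of $\mu$, in the sense defined in Section S1. We prove there that, in every game, **the regular vectors form an open set whose complement has Lebesgue measure zero.** For a minimax tree without chance, it suffices that the means differ pairwise by at least some $\Delta>0$, and one can take $\epsilon=\min(1,\Delta/10)$.

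At a regular $\mu$, all equilibria produce the same distribution $p$ on the leaves. Let $P$ be its support. A play is *off-path* if it charges a leaf outside $P$, and $D(T)$ is the number of off-path plays among the first $T$.

***Results.*** Our first result concerns all strategies. Define
$$S_0(t)=\tfrac12\ln(2\pi e/n).$$
This is the posterior entropy of a single mean known with precision $n$.

**Theorem 1.** *For every strategy and every history, $S(t)\ge S_0(t)$. If $\mu$ is regular, then for every strategy, almost surely,*
$$S(t)-S_0(t)\to0\quad\Longrightarrow\quad N(t)/t\to p.$$

Learning the value this fast therefore requires playing the equilibrium. Our main result is that the greedy rule achieves it.

**Theorem 2.** *Let $\mu$ be regular with radius $\epsilon$, and let the strategy satisfy (2).*

*(a) Almost surely, $S(t)-S_0(t)\to0$ and $N(t)/t\to p$.*

*(b) For a numerical constant $C_0$,*
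$$\mathbb E\,D(T)\le \frac{C_0K^3}{\alpha^2\epsilon^2}\,\ln T+O(1), \tag{3}$$
*where the $O(1)$ term depends on the game, $\mathcal A$ and $\mu$.*

*(c) If the plays are the unit vectors, then almost surely $N_i(t)=p_it+O(\sqrt{t\ln\ln t})$ for every $i$.*

The order $\ln T$ cannot be improved in general, because bandits are a special case [2].

**Corollary.** *Under the assumptions of Theorem 2, the following hold.*

*(i) In self-play on a perfect-information tree with one or two players, with or without chance moves,*
$$\mathbb E\sum_{t<T}\big|V(\mu)-\langle A_t,\mu\rangle\big|=O(\ln T).$$

*(ii) In a matrix game whose leaves and plays are the entries, the empirical row and column frequencies have duality gap $O(\sqrt{\ln\ln t/t})$ almost surely.*

*(iii) In every game, $\sqrt t\,(V(m)-V(\mu))$ converges in law to a centred Gaussian with variance $\sum_ip_i\operatorname{Var}X_i\le1$.*

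For one player, (i) is logarithmic regret for planning in a decision tree. By (iii), the asymptotic error in the value is at most that of averaging $t$ unit-variance samples, however large the game.

The following heuristic explains the mechanism. By the envelope theorem for games [14], $\nabla V(\mu)=p$. The body of the posterior of $V$ thus has variance close to
$$\Phi=\sum_{i\in P}\frac{p_i^2}{n_i}.$$
With $f_i=n_i/n$, expanding the square and applying Cauchy–Schwarz gives
$$n\Phi-1=\sum_{i=1}^K\frac{(p_i-f_i)^2}{f_i}\ \ge\ \|f-p\|_1^2 . \tag{4}$$
Hence $\Phi$ is smallest at $f=p$: Neyman's optimal allocation [15] for estimating the value is the equilibrium itself. Greedy sequential designs are known to approach optimal allocations in linear models [16, 17].

The difficulty is that $V$ is not linear. Its posterior also has a tail, in which other leaves determine the value. We must show that this tail attracts enough visits to correct early errors, but only logarithmically many. The proof keeps the body–tail division of [3] and replaces the approximations by inequalities for the exact gains.

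***Conclusion.*** In generic zero-sum games, the allocation that best reveals the value is the optimal way to play, and greedy entropy reduction finds it. This gives the principle of [1, 3] a guarantee in Monte-Carlo planning and self-play, with the same functional as for bandits.

The results assume known rules and chance probabilities, one agent controlling both sides, and a posterior that gives all leaves the same noise variance. We prove nothing at non-regular payoffs. The constant in (3) is not sharp, and the $O(1)$ term is not explicit. Two natural next problems are to find the exact constant and to derive closed-form approximations of the gains for large trees.

---

# Supplemental material

The symbols $\Pi$, $E$, $\operatorname{Var}$, $\operatorname{Cov}$ and the $L^2$ norm $\|\cdot\|$ refer to the posterior. The symbols $\mathbb P$ and $\mathbb E$ refer to the true rewards and chance moves. For vectors, $|\cdot|$ is the maximum norm. Constants $C,c>0$ may change from line to line and depend only on the game, $\mathcal A$, $\mu$ and its regularity parameters. We set
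$$Z_i=\sqrt{n_i}\,(\theta_i-m_i),\qquad \gamma=\max_ig_i,\qquad \underline n=\min_{i\in P}n_i,\qquad r_i=\frac{p_i}{n_i\Phi}.$$
Then $c/\underline n\le\Phi\le1/\underline n$ and $\sum_ip_ir_i=1$. Also $r_i\le1/p_i$ on $P$, and $r_i=0$ elsewhere.

## S1. Regular payoffs

Let $(x,y)$ be a saddle point at $\nu$ and $(x',y')$ one at $\theta$. The saddle inequalities give
$$\langle d(x,y'),\theta-\nu\rangle\le V(\theta)-V(\nu)\le\langle d(x',y),\theta-\nu\rangle. \tag{S1}$$
So $V$ is nondecreasing and 1-Lipschitz, and $V(\theta+h\mathbf 1)=V(\theta)+h$. Its gradient exists almost everywhere and is a probability vector.

For a set $J$ of leaves, write $(\nu_J,z)$ for the vector equal to $\nu$ on $J$ and to $z$ elsewhere. We call $J$ a *certificate* at $\nu$ if $V(\nu_J,z)$ does not depend on $z$.

**Definition.** Let $Q=\{\nu:|\nu-\mu|\le4\epsilon\}$. The vector $\mu$ is regular with radius $\epsilon$ if the following hold for some integer $k\ge1$.

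- **(R1)** $V$ is $C^2$ near $Q$. Each $\partial_iV$ is either positive on $Q$ or zero on $Q$. Every saddle point at any $\nu\in Q$ has $d(x,y)=\nabla V(\nu)$.
- **(R2)** All points of $Q$ have the same certificates.
- **(R3)** For every $J$, $\nu\in Q$, $0<h\le1/k$, $|z|\le1/h$ and either sign,
$$\pm\big[V(\nu_J,z)-V(\nu)\big]>0\ \Longrightarrow\ \pm\big[V(\nu_J,z\pm h\mathbf 1)-V(\nu)\big]\ge h^k.$$

**Lemma 1.** *The regular vectors form an open set of full measure.*

*Proof.* Openness follows by shrinking $\epsilon$. For full measure we use these standard facts [18]; see [19] for their use in genericity arguments for games.

- Sets defined by first-order formulas from semialgebraic data are semialgebraic, and their boundaries are null.
- A semialgebraic function is $C^2$ outside a closed null set.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A positive semialgebraic function of $h>0$ exceeds some power $h^k$ for all small $h$.

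In particular, $V$ is semialgebraic. Consider the set where $V$ is differentiable and some saddle point has $d\ne\nabla V$. If it had nonempty interior, we could select such saddle points continuously on an open set. There (S1) would give $\nabla V=d$, a contradiction. So this set has null closure.

The set where a given $\partial_iV$ vanishes and the set where a given $J$ is a certificate are semialgebraic. Removing their boundaries too, we obtain (R1) and (R2) near almost every point.

For (R3), fix $J$ and take the plus sign; the other sign is symmetric. Define
$$\psi(\nu,h)=1\wedge\inf\big\{V(\nu_J,z+h\mathbf 1)-V(\nu):\ |z|\le1/h,\ V(\nu_J,z)>V(\nu)\big\}.$$
If $z$ lies in the closure of the set of admissible points, then $z+h\mathbf 1$ dominates an admissible point. Monotonicity and compactness therefore give $\psi>0$. Hence the semialgebraic sets
$$E_k=\{\nu:\psi(\nu,h)\ge h^k\text{ for all }0<h\le1/k\}$$
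increase to $\mathbb R^K$. Almost every point avoids all their boundaries, and so lies in the interior of one of them. ∎

*Minimax trees.* Suppose there is no chance, the means differ pairwise by at least $\Delta$, and $\epsilon\le\Delta/10$. On $Q$ the order of the coordinates is fixed. So $V(\nu)=\nu_{i^*}$ for one leaf $i^*$, and (R2) holds. Against the opponent's backward-induction strategy, every pure strategy used by an optimal mixture earns exactly $\nu_{i^*}$. It must therefore follow the path to $i^*$, which gives (R1). Finally, $h\mapsto V(\nu_J,z+h\mathbf 1)$ has slope one except where its value is an entry of $\nu$. The left side of the conclusion of (R3) is thus at least $\min(h,\Delta/5)$.

*Body and tail.* From now on $\mu$ is regular and $p=\nabla V(\mu)$. On $Q$, the value depends only on $\theta_P$. Multiplying its nonlinear part by a cutoff, we obtain a $C^2$ function $U$ of $\theta_P\in\mathbb R^P$ that has bounded first and second derivatives and equals $V$ on $Q$. We define the tail event and its probability by
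$$B=\{V(\theta)\ne U(\theta_P)\},\qquad q=\Pi(B).$$
Any certificate $J$ at $\mu$ contains $P$. By (R2) it satisfies
$$V(\theta)=U(\theta_P)\quad\text{whenever }|\theta_J-\mu_J|\le4\epsilon. \tag{S2}$$

## S2. The entropy bound: proof of Theorem 1

Let $w$ have positive entries. Write $\theta=\theta^\perp+\zeta w$, where
$$\zeta=\frac{\sum_in_iw_i(\theta_i-m_i)}{\sum_in_iw_i^2}$$
is Gaussian and independent of $\theta^\perp$. For fixed $\theta^\perp$, the map $\zeta\mapsto V$ is increasing and bi-Lipschitz. Conditioning reduces entropy, so a change of variables gives
$$S(t)\ge\frac12\ln\frac{2\pi e}{\sum_in_iw_i^2}+E\ln\langle\nabla V,w\rangle. \tag{S3}$$
Taking $w=\mathbf 1$ yields $S\ge S_0$.

Now fix a run on which $S-S_0\to0$ and the law of large numbers holds at each leaf. Let $J$ be the set of leaves visited infinitely often. For $j\notin J$, take $w=\mathbf 1+e_j$ in (S3):
$$S-S_0\ge-\tfrac12\ln(1+3n_j/n)+(\ln2)\,E\,\partial_jV .$$
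Hence $E\,\partial_jV\to0$ for $j\notin J$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}V\le\sum_i\frac{E(\partial_iV)^2}{n_i}\le\sum_i\frac{E\,\partial_iV}{n_i}, \tag{S4}$$
so $\operatorname{Var}V\to0$. Under the posterior, $\theta_J\to\mu_J$ in $L^2$, while the other coordinates eventually have a fixed law of full support. Therefore $J$ is a certificate at $\mu$. By (S2), $\nabla V\to p$ in posterior probability.

Finally, take the bounded vector $w=\mathbf 1+r$. It has $\langle p,w\rangle=2$ and $\sum_in_iw_i^2=n+3/\Phi$. Thus
$$S-S_0\ge\frac12\ln\frac4{1+3/(n\Phi)}-o(1).$$
Since $n\Phi\ge1$, this forces $n\Phi\to1$, and (4) completes the proof. ∎

## S3. Estimates of the information gain

Let $v_i=\operatorname{Var}E[\theta_i\mid V]$ and $\rho=|m_P-\mu_P|+\underline n^{-1/2}$.

**Lemma 2.** *For every history:*

*(a) $v_i/4\le g_i\le1/(2n_i)$ and $|2g_i-v_i|\le3/(2n_i^2)$ for all $i$.*

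*(b) $\gamma\ge\operatorname{Var}V/(4K^2)\ge1/(4K^2n)$.*

*(c) For $i\notin P$ and any $\ell\ge1$, $\;g_i\le(3\ell q+4e^{-\ell})/n_i$.*

*(d) For $i\in P$, $\;|2g_i/\Phi-r_i^2|\le C(\rho+\sqrt q)$.*

*Proof of (a).* Put $s=1/n_i$, so that $v_i\le s\le1$. The observation is Gaussian with variance $1+s$, and its mean conditional variance given $V$ is $1+s-v_i$. Gaussians maximize entropy at fixed variance, so
$$g_i\ge-\tfrac12\ln\Big(1-\frac{v_i}{1+s}\Big)\ge\frac{v_i}{2(1+s)}.$$
This gives both lower bounds.

Let $Y_u=\sqrt u\,Z_i+\xi$. Then
$$g_i=I(Z_i;Y_s)-I(Z_i;Y_s\mid V)\le s/2-I(Z_i;Y_s\mid V).$$
Put $e(u)=E\operatorname{Var}(Z_i\mid V,Y_u)$, so that $e(0)=1-v_i/s$. We apply two identities for the Gaussian channel [20, 21] conditionally on $V$. They hold for inputs with finite fourth moment and read
$$\frac{d}{du}I(Z_i;Y_u\mid V)=\frac{e(u)}2,\qquad e'(u)=-E\big[\operatorname{Var}(Z_i\mid V,Y_u)^2\big].$$
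Jensen's inequality gives $e'\ge-EZ_i^4=-3$. Integrating, $g_i\le v_i/2+3s^2/4$.

*Proof of (b).* Integration by parts gives $\operatorname{Cov}(\theta_i,V)=E\,\partial_iV/n_i$. By (S4), one of these covariances is at least $\operatorname{Var}V/K$. Since $v_i\ge\operatorname{Cov}(\theta_i,V)^2/\operatorname{Var}V$, the first inequality follows from (a). For the second,
$$1=\operatorname{Cov}\Big(\sum_in_i\theta_i,V\Big)\le\sqrt{n\operatorname{Var}V}.$$

*Proof of (c).* Let $Y=\theta_i+\xi$. It is independent of the other coordinates $\theta_{-i}$, so $g_i\le I(V;Y\mid\theta_{-i})$. Obtain $\theta'$ from $\theta$ by resampling coordinate $i$, and put $V'=V(\theta')$.

Fix $\theta_{-i}$ and let $\mathsf P_v$ be the law of $Y$ given $V=v$. By convexity, the information is at most $E\,\mathrm{KL}(\mathsf P_V\|\mathsf P_{V'})$. This divergence vanishes when $V=V'$. Otherwise, by joint convexity, it is at most $\frac12E[(\theta_i-\theta_i')^2\mid V,V']$.

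Since $U$ does not depend on $\theta_i$, the event $V\ne V'$ requires $\theta\in B$ or $\theta'\in B$. By symmetry,
$$g_i\le E\big[(\theta_i-\theta_i')^2\,1_B(\theta)\big]=E\big[(Z_i^2+1)1_B\big]/n_i .$$
Now use $Z_i^2\le2\ell+(Z_i^2-2\ell)_+$ and $E(Z_i^2-2\ell)_+\le4e^{-\ell}$.

*Proof of (d).* We first replace $V$ by $U$. Assume $q>0$, and let $\varphi(V)$ be $E[Z_i\mid V]$ clipped to $[-M,M]$, with $M=q^{-1/4}$. Then
$$E(Z_i-\varphi(U))^2\le E\operatorname{Var}(Z_i\mid V)+4E\big[Z_i^21_{|Z_i|>M}\big]+E\big[(|Z_i|+M)^21_B\big].$$
The last two terms are at most $C\sqrt q$. Exchanging the roles of $U$ and $V$, we obtain
$$\big|v_i-\operatorname{Var}E[\theta_i\mid U]\big|\le C\sqrt q/n_i. \tag{S5}$$

Put $\omega=\theta-m$ and $L=\langle p,\omega\rangle$. For $i,j\in P$ and a smooth test function $\chi$, integration by parts gives
$$E\big[n_i\omega_i\,\partial_jU\,\chi(U)\big]=E\big[\chi(U)\,\partial_i\partial_jU+\chi'(U)\,\partial_iU\,\partial_jU\big].$$
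The right side is symmetric in $i$ and $j$. Therefore
$$E\Big[\frac{\omega_i\,\partial_jU}{n_j}-\frac{\omega_j\,\partial_iU}{n_i}\ \Big|\ U\Big]=0.$$
We have $|\nabla U-p|\le C|\theta_P-\mu_P|$. Replacing $\nabla U$ by $p$ in this identity thus makes an $L^2$ error of at most $C\rho\,\underline n^{-3/2}$. Multiply by $p_j$, sum over $j$ and divide by $\Phi$ to get
$$\big\|E[\omega_i-r_iL\mid U]\big\|\le C\rho\,\underline n^{-1/2}.$$
Moreover,
$$\|L-E[L\mid U]\|\le\|L-U(\theta_P)+U(m_P)\|\le C\rho\,\underline n^{-1/2}.$$
So $E[\omega_i\mid U]$ and $r_iL$ differ by at most $C\rho\,\underline n^{-1/2}$ in $L^2$. Both have norm at most $C\underline n^{-1/2}$, and $\|L\|^2=\Phi$. Hence
$$\big|\operatorname{Var}E[\theta_i\mid U]-r_i^2\Phi\big|\le C\rho/\underline n .$$
Combine this with (S5) and (a), and divide by $\Phi$. ∎

## S4. The tail contribution

We now bound the tail probability $q$ by the largest gain $\gamma$. A coarse bound holds at all times, and a sharper one holds once a certificate has been sampled.

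### A. Misleading rewards

Draw all rewards in advance, as a table with one row per leaf. Let $m_{i,j}$ be the value of $m_i$ when $n_i=j$. Fix $\delta\in(0,\epsilon]$. Constants that depend on $\delta$ carry it as a subscript. Define
$$\Lambda_i=\sup_{j\ge1}\frac j2\big(|m_{i,j}-\mu_i|-\delta\big)_+^2,\qquad\Lambda=\sum_i\Lambda_i,\qquad W=C_*e^\Lambda\Big(\frac{1+\Lambda}\delta\Big)^{K+2},$$
where $C_*\ge3$ is a large constant. These quantities depend only on the table.

**Lemma 3.** *For every $b$, $\mathbb E[W(1+\Lambda)^b]<\infty$. At all times, for all $i$ and $J$,*
$$|m_i-\mu_i|\le\delta+\sqrt{\frac{2\Lambda}{n_i}},\qquad\Pi\big(|\theta_J-\mu_J|\le\delta\big)\ge\frac1W,\qquad\operatorname{Var}V\ge\frac1{W\underline n}. \tag{S6}$$

*Proof.* If $\Lambda_i>u$, then for some $j$ the sum of the first $j-1$ centred rewards exceeds $j\delta+\sqrt{2ju}-|\mu_i|$ in absolute value. For $j\ge2|\mu_i|/\delta$, this has probability at most
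$$2\exp\big(-u-\delta\sqrt{u/2}-j\delta^2/8\big).$$
For the finitely many smaller $j$, it has probability at most $C_\delta e^{-(1+c_\delta)u}$, because the sum has only $j-1$ terms. Thus
$$\mathbb P(\Lambda_i>u)\le C_\delta e^{-u-c_\delta\sqrt u}.$$
The $\Lambda_i$ are independent, so the moment bound follows.

The first inequality in (S6) is immediate. The interval $[\mu_i-\delta,\mu_i+\delta]$ contains a point within $\sqrt{2\Lambda_i/n_i}$ of $m_i$. It therefore contains an interval $I_i$ of length $\delta/\sqrt{n_i(1+2\Lambda)}$ on which the posterior density is at least $c\sqrt{n_i}\,e^{-\Lambda_i}$. Multiplying the masses of these intervals gives the second inequality.

For the third, take $j\in P$ with $n_j=\underline n$. When $\theta_i\in I_i$ for all $i\ne j$, the slope of $V$ along $I_j$ is at least $c$, by (R1). The conditional variance of $V$ given these coordinates is then at least $c\sqrt{n_j}\,e^{-\Lambda_j}|I_j|^3$. Multiply by the masses of the other intervals. ∎

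### B. A bound valid at all times

Set
$$\ell=\ell_t=\ell_0+\Lambda+\ln n,\qquad\eta=\ell^{-2k},\qquad\mathcal T=\{|Z|\le\sqrt{2\ell}\},$$
where $\ell_0$ is a large constant independent of $\delta$. By Lemma 2(b),
$$\Pi(\mathcal T^c)\le2Ke^{-\ell}\le\gamma. \tag{S7}$$

**Lemma 4.** *At all times, $q\le CW\ell^{4k}\gamma$. If $\underline n\ge2\ell/\epsilon^2$, then also $q\le\gamma+2\,\Pi(|V-U|\ge\eta)$.*

*Proof.* If $\underline n<2\ell/\epsilon^2$, then (S6) and Lemma 2(b) give $1\le CW\ell\gamma$, and we are done. Otherwise the set $J=\{i:n_i\ge2\ell/\epsilon^2\}$ contains $P$. On $\mathcal T$, (S6) gives $|\theta_J-\mu_J|\le3\epsilon$ and $|\theta|\le\ell^2$.

Apply (R3) with $\nu=(\theta_J,\mu_{J^c})$ and $h=\ell^{-2}$, noting that $V(\nu)=U(\theta_P)$. Shifting the coordinates outside $J$ by $\pm h$ maps $\mathcal T\cap\{\pm(V-U)>0\}$ into
$$B^\pm=\big\{|\theta_J-\mu_J|\le3\epsilon,\ \pm(V-U)\ge\eta\big\}.$$
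Each shifted $Z_i$ moves by at most $\sqrt{2\ell}/(\epsilon\ell^2)$. On $\mathcal T$ the posterior density is thus multiplied by at least $e^{-C/\ell}\ge1/2$. Hence
$$q\le\gamma+2\,\Pi(B^+\cup B^-).$$

Given $\theta_J$ with $|\theta_J-\mu_J|\le3\epsilon$, the number $U$ is fixed, and $V=U$ with probability at least $1/W$ by (S6). Comparing two conditionally independent copies of $V$ gives
$$\operatorname{Var}V\ge E\operatorname{Var}(V\mid\theta_J)\ge\eta^2\,\Pi(B^+\cup B^-)/W.$$
Lemma 2(b) completes the proof. ∎

### C. A sharper bound at long times

**Lemma 5.** *Let $J$ be a certificate at $\mu$. Suppose that $\underline n\ge\ell^{4k+2}$ and that every $j\in J$ satisfies*
$$|m_j-\mu_j|\le2\epsilon,\qquad\Pi(\theta_j>m_j+\epsilon)\le\frac1{4K}.$$
*Then $q\le300K^2\gamma/\epsilon^2$.*

*Proof.* Define $F^\pm=\{\pm(V-U(m_P))>\eta/2\}$. On $\mathcal T$ we have $|\theta_P-m_P|\le\eta/3\le\epsilon$, and so $|U(\theta_P)-U(m_P)|\le\eta/3$. Lemma 4 and (S7) give
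$$q\le3\gamma+2\,\Pi(F^+)+2\,\Pi(F^-).$$
We bound $\Pi(F)$ for $F=F^+$; the other case is symmetric.

For $j\in J\setminus P$, let $\tilde\theta_j=\theta_j$ if $\theta_j\le m_j+\epsilon$. Otherwise let $\tilde\theta_j$ be a fresh posterior draw conditioned to be at most $m_j$. Leave the other coordinates unchanged. The density of $\tilde\theta_j$ is at most $1+1/(2K)$ times that of $\theta_j$. Replacing any set of coordinates therefore multiplies the joint density by at most 2.

For bounded nondecreasing $\varphi$ and an independent copy $\theta_j'$,
$$\operatorname{Cov}(\theta_j,\varphi(\theta_j))=E\big[(\theta_j-\theta_j')(\varphi(\theta_j)-\varphi(\theta_j'))1_{\theta_j>\theta_j'}\big]\ge\frac\epsilon2E\big[\varphi(\theta_j)-\varphi(\tilde\theta_j)\big].$$
The inequality comes from restricting to $\theta_j>m_j+\epsilon$ and $\theta_j'\le m_j$.

Replace the coordinates one at a time, and apply this to the sections of the increasing event $F$. The conditional covariances are nonnegative, so the density bound applies to them. Replacing coordinate $j$ thus lowers the probability of $F$ by at most
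$$\frac4\epsilon\operatorname{Cov}(\theta_j,1_F)\le\frac4\epsilon\sqrt{v_j\,\Pi(F)}\le\frac8\epsilon\sqrt{\gamma\,\Pi(F)}.$$
Here we used that $F$ is determined by $V$, and then Lemma 2(a).

On $\mathcal T$, the final vector satisfies $\tilde\theta_j\le m_j+\eta/3$ on $P$ and $\tilde\theta_j\le m_j+\epsilon$ on $J\setminus P$. Monotonicity and (S2) give $V(\tilde\theta)\le U(m_P)+\eta/3$, so $\tilde\theta\notin F$. Consequently,
$$\Pi(F)\le\gamma+\frac{8K}\epsilon\sqrt{\gamma\,\Pi(F)}.$$
This implies $\Pi(F)\le66K^2\gamma/\epsilon^2$, and the claim follows. ∎

## S5. Asymptotic behaviour of Infomax: proof of Theorem 2

Condition on the reward table, and write $\mathbb P'$ and $\mathbb E'$ for the remaining randomness. Take $\delta$ sufficiently small.

Let $G=\langle A_t,g\rangle$. Every leaf is charged by some play, so (2) gives $G\ge\alpha\gamma/2$. By Lemma 2(a),
$$A_t\text{ charges a leaf with }n_i\le1/(\alpha\gamma). \tag{S8}$$

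Let $H(t,M)$ count the steps $s<t$ at which $A_s$ charges a leaf whose current $n_i$ is at most $M$. Each such step visits such a leaf with probability at least $\alpha$, and there can be at most $KM$ such visits. Using Azuma's inequality for the second bound,
$$\mathbb E'H(t,M)\le\frac{KM}\alpha,\qquad\mathbb P'\big(\alpha H(t,M)>KM+\delta t\big)\le e^{-\delta^2t/2}. \tag{S9}$$

### A. The frequencies approach the equilibrium

Put $M_t=W\ell_t^{4k+1}/\delta$. Call step $t$ *exploratory* if $A_t$ charges a leaf with $n_i\le M_t$.

At any other step, (S8) gives $\gamma\le1/(\alpha M_t)$. Lemma 4 then gives $q\le C\delta$. Equation (S6) and Lemma 2(b) give $\underline n\ge c\ell/\delta$, and hence $\rho\le C\sqrt\delta$. Lemmas 2(c) and 4, with (S7), give
$$g_i\le C\delta\,G\quad\text{for every charged }i\notin P. \tag{S10}$$

The vector $p$ lies in the convex hull of $\mathcal A$, so $\max_a\langle a,g\rangle\ge\langle p,g\rangle$. Also $\sum_ip_ir_i^2\ge(\sum_ip_ir_i)^2=1$ and $n^{-1/2}\le\rho$. Thus, whenever $\rho+\sqrt q\le C\sqrt\delta$, Lemma 2(d) and (2) yield
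$$\Big|\frac{2g_i}\Phi-r_i^2\Big|\le C\sqrt\delta\quad(i\in P),\qquad\frac{2G}\Phi\ge1-C\sqrt\delta. \tag{S11}$$
Together, (S10) and (S11) show that at every non-exploratory step
$$\sum_{i\in P}(A_t)_i\,r_i^2\ge1-C\sqrt\delta .$$

A visit to $i\in P$ increases $1/\Phi$ by at least $r_i^2\,n_i/(n_i+1)$ and at most $p_i^{-2}$. Other visits leave it unchanged. So $1/\Phi$ has bounded nonnegative increments, with conditional mean at least $1-C\sqrt\delta$ at non-exploratory steps.

Since $\ln W\le C_\delta(1+\Lambda)$, we have $KM_t\le\delta t$ for all
$$t\ge t_0:=C_\delta W(1+\Lambda)^{4k+1}.$$
For such $t$, (S9) bounds the number of earlier exploratory steps by $2\delta t/\alpha$, except with probability $e^{-\delta^2t/2}$. Apply Azuma's inequality to $1/\Phi$, and then (4). With $\mathbb P'$-probability at least $1-2e^{-c_\delta t}$,
$$n\Phi\le1+C\sqrt\delta\qquad\text{and}\qquad\|f-p\|_1\le C\delta^{1/4}. \tag{S12}$$

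### B. An off-path play needs an informative off-path leaf

Suppose that (S11) and (S12) hold and that $A_t$ is off-path. We claim that
$$A_t\text{ charges some }i\notin P\text{ with }g_i\ge G/2\ge\alpha\gamma/4. \tag{S13}$$
On $P$ we have $r_i\le p_i/f_i\le1+C\delta^{1/4}$. So for small $\delta$, (S11) gives $g_i\le(1+\alpha/2)G$ on $P$. Let $\beta\ge\alpha$ be the mass of $A_t$ outside $P$. If the claim failed, we would have
$$G<(1-\beta)(1+\alpha/2)\,G+\beta G/2\le G,$$
which is impossible.

For small $\delta$, (S13) contradicts (S10). So whenever (S12) holds, every off-path step is exploratory.

### C. The well-sampled leaves form a certificate

Let $J_t=\{i:n_i\ge\kappa\ln n\}$, for a small constant $\kappa$. For each set $J$ that is not a certificate at $\mu$, fix a vector $\nu^J$ equal to $\mu$ on $J$ with $V(\nu^J)\ne V(\mu)$. We may assume that these finitely many differences are at least $3\delta$ in absolute value.

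Suppose that $J=J_t$ is not a certificate, and keep $n=t+K$ fixed. At every step $s\le t$, each leaf $i\notin J$ has $n_i\le\kappa\ln n$. By (S6), its posterior density within distance $\delta$ of $\nu^J_i$ is at least $c\,e^{-2\Lambda-Cn_i}$.

The cubes of radius $\delta$ around $\nu^J$ and $\mu$ therefore have masses at least $W^{-C}n^{-C\kappa}$ and $1/W$. The values of $V$ on them are at least $\delta$ apart. Choose $\kappa$ so that $C\kappa\le1/4$. By Lemma 2(b), all these steps have
$$\gamma\ge W^{-C}n^{-1/4}.$$

Set $t_1=C_\delta W^b\ge t_0$, with $b$ and $C_\delta$ large. For $t\ge t_1$, the last bound is at least $n^{-1/2}$, so (S8) gives $H(t,\sqrt n/\alpha)=t$. By (S9),
$$\mathbb P'(J_t\text{ is not a certificate})\le e^{-\delta^2t/2}\qquad(t\ge t_1). \tag{S14}$$

### D. Logarithmic bound

Call a step $t\ge t_1$ *settled* if (S12) holds and $J_t$ is a certificate. At such a step, $\Lambda\le(\ln n)/b$ and $\underline n\ge cn$. If the constants in $t_1$ are large enough, then $\ell\le2\ln n$ and $\underline n\ge\ell^{4k+2}$. Moreover, every $j\in J_t$ satisfies
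$$|m_j-\mu_j|\le2\epsilon,\qquad\Pi(|\theta_j-m_j|>\epsilon)\le2n^{-\kappa\epsilon^2/2}\le\frac1{4K}.$$
Equation (S2) and Lemma 5 then give
$$q\le2Kn^{-\kappa\epsilon^2/2}\qquad\text{and}\qquad q\le300K^2\gamma/\epsilon^2. \tag{S15}$$

The first bound and (S6) give $\rho+\sqrt q\le C\sqrt\delta$, so (S11) holds at settled steps too. The second bound, Lemma 2(c) and (S7) give
$$g_i\le\frac{2000K^2\gamma\ln n}{\epsilon^2n_i}\qquad(i\notin P).$$
By (S13), an off-path play at a settled step must charge a leaf $i\notin P$ with
$$n_i\le M_t^*:=\frac{8000K^2}{\alpha\epsilon^2}\ln(t+K). \tag{S16}$$

Every off-path step before $T$ is therefore of one of four kinds:

1. It precedes $t_0$.
2. It is a step $t\ge t_0$ at which (S12) fails, or a step $t\ge t_1$ at which $J_t$ is not a certificate.
3. It is exploratory and precedes $t_1$.
4. It charges a leaf satisfying (S16).

By (S9), (S12) and (S14),
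$$\mathbb E'D(T)\le t_0+C_\delta+\frac{KM_{t_1}}\alpha+\frac{KM_T^*}\alpha .$$
The time $t_1$ may have infinite mean, but it enters only through its logarithm, since $M_{t_1}\le C_\delta W(1+\Lambda)^{4k+1}$. By Lemma 3, both $t_0$ and $M_{t_1}$ are integrable. This proves (b), with $C_0=8000$.

### E. Entropy and rate of convergence

By the Borel–Cantelli lemma, almost surely all sufficiently late steps are settled. Letting $\delta\to0$ along a sequence in (S12) gives $n\Phi\to1$ and $N(t)/t\to p$. In particular, $m_P\to\mu_P$.

The Poincaré inequality now gives $\operatorname{Var}U\le(1+o(1))\Phi$, and (S4) gives $\operatorname{Var}V\le1$. Condition on whether $B$ occurs, and bound each conditional entropy by the Gaussian one. With $h_2$ the binary entropy,
$$S(t)\le h_2(q)+\frac{1-q}2\ln\frac{2\pi e\operatorname{Var}U}{1-q}+\frac q2\ln\frac{2\pi e}q .$$
By (S15), $q\ln n\to0$. So $S(t)\le S_0(t)+o(1)$, which with Theorem 1 proves (a).

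For (c), put $\lambda_t=\sqrt{\ln\ln t/t}$ and let $i$ be the leaf chosen at a late step. If $i\notin P$, then $n_i=O(\ln t)$ by (S16).

If $i\in P$, then (S8) gives $\gamma=O(1/t)$, so $q=O(1/t)$ by (S15). The law of the iterated logarithm gives $\rho=O(\lambda_t)$. By Lemma 2(d) and (2), $r_i\ge1-O(\lambda_t)$. Since $r_i\le p_in/n_i$, this means $n_i\le p_in+O(t\lambda_t)$.

Applying these bounds at the last visit to each leaf gives $N_i(t)\le p_it+O(t\lambda_t)$ for all $i$. The counts sum to $t$, so the matching lower bounds follow. ∎

## S6. Proof of the Corollary

*(i)* Backward induction gives a pure equilibrium, whose outcome law is $p$. Consider a pair of pure strategies that charges only leaves of $P$. Every move it makes with positive probability lies on the unique path to some leaf of $P$, so it is the equilibrium move. Its outcome law is therefore $p$, and its mean reward is $V(\mu)$. The sum in (i) is thus at most $2|\mu|\,D(T)$.

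*(ii)* Here $p=x^*\otimes y^*$ for an equilibrium $(x^*,y^*)$. By Theorem 2(c), the marginals of $N(t)/t$ are within $O(\lambda_t)$ of $x^*$ and $y^*$. The duality gap is Lipschitz and vanishes at $(x^*,y^*)$.

*(iii)* At settled steps, (S2) gives $V(m)=U(m_P)$. Since $N_i(t)/t\to p_i$, Kolmogorov's maximal inequality lets us replace $N_i(t)$ by $\lfloor p_it\rfloor$ in the centred reward sums, with error $o(\sqrt t)$ in probability. So the variables $\sqrt t\,(m_i-\mu_i)$, $i\in P$, converge jointly to independent centred Gaussians with variances $\sigma_i^2/p_i$, where $\sigma_i^2\le1$ is the variance of $X_i$. The delta method with $\nabla U(\mu_P)=p_P$ gives the limiting variance $\sum_ip_i\sigma_i^2$. ∎

## References

[1] G. Reddy, A. Celani and M. Vergassola, *Infomax strategies for an optimal balance between exploration and exploitation*, arXiv:1601.03073.

[2] T. L. Lai and H. Robbins, *Asymptotically efficient adaptive allocation rules*, Adv. Appl. Math. **6**, 4 (1985).

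[3] A. Barbier-Chebbah, C. L. Vestergaard and J.-B. Masson, *Approximate information for efficient exploration-exploitation strategies*, arXiv:2307.01563.

[4] A. Barbier-Chebbah, C. L. Vestergaard, J.-B. Masson and E. Boursier, *Approximate information maximization for bandit games*, arXiv:2310.12563.

[5] Z. Wang and S. Jegelka, *Max-value entropy search for efficient Bayesian optimization*, arXiv:1703.01968.

[6] A. Barbier-Chebbah, C. L. Vestergaard and J.-B. Masson, *Information maximization for a broad variety of multi-armed bandit games*, arXiv:2503.15962.

[7] A. Tuisov, *Search as computation allocation*, arXiv:2607.27871.

[8] L. Kocsis and C. Szepesvári, *Bandit based Monte-Carlo planning*, Proc. ECML (2006).

[9] E. Kaufmann and W. Koolen, *Monte-Carlo tree search by best arm identification*, arXiv:1706.02986.

[10] G. Tesauro, V. T. Rajan and R. Segal, *Bayesian inference in Monte-Carlo tree search*, arXiv:1203.3519.

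[11] S. Delattre and N. Fournier, *On Monte-Carlo tree search for deterministic games with alternate moves and complete information*, arXiv:1704.04612.

[12] S. Ito, H. Luo, T. Tsuchiya and Y. Wu, *Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback*, arXiv:2502.17625.

[13] L. S. Shapley, *Stochastic games*, Proc. Natl. Acad. Sci. USA **39**, 1095 (1953).

[14] H. D. Mills, *Marginal values of matrix games and linear programs*, in Linear Inequalities and Related Systems (Princeton University Press, 1956).

[15] J. Neyman, *On the two different aspects of the representative method*, J. R. Stat. Soc. **97**, 558 (1934).

[16] H. P. Wynn, *The sequential generation of D-optimum experimental designs*, Ann. Math. Stat. **41**, 1655 (1970).

[17] A. Liang, X. Mu and V. Syrgkanis, *Optimal and myopic information acquisition*, arXiv:1703.06367.

[18] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).

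[19] L. E. Blume and W. R. Zame, *The algebraic geometry of perfect and sequential equilibrium*, Econometrica **62**, 783 (1994).

[20] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[21] D. Guo, Y. Wu, S. Shamai and S. Verdú, *Estimation in Gaussian noise: properties of the minimum mean-square error*, IEEE Trans. Inf. Theory **57**, 2371 (2011).
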